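\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Gap}{\Delta^{(\eps,n)}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On--Off--On Control of Singularly Perturbed Multi-population SIS Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the controlled SIS model of Akhil, Altman and Sundaresan. A slow mobile community links several fast isolated communities, each community is subcritical on its own, and a campaigner pays linearly for contacts and is rewarded for the final infection level of the mobile community. For population size $n$ and timescale ratio $\eps=C/\log n$, a threshold policy was known to be within $O(1/\log n)$ of the best policy with a bounded number of discontinuities. We first show that, for all small $\eps$ and all initial states, every optimal control of the two-timescale fluid system is on, then off, then on, where any phase may be empty. We then compare this open-loop control with all non-anticipative policies on the finite system, with no relation imposed between $\eps$ and $n$. Uniformly in small $\eps$, its optimality gap is $O(n^{-1/2})$ at every initial state, and $O(1/n)$ locally uniformly on an open set of initial states of full measure. For an explicit family of parameters we show that no open-loop policy improves either order, and that there are initial states at which every threshold policy loses at least $c\eps-O(1/n)$.
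\end{abstract}

\section{Introduction}\label{sec:intro}

Campaigns that spread content through a large population are usually designed on a deterministic approximation of the epidemic. When parts of the population evolve at very different speeds, one approximates twice, by letting the population grow and by treating the fast parts as being in equilibrium. This paper determines how much each step loses in the susceptible-infected-susceptible (SIS) model of Akhil, Altman and Sundaresan \cite{AAS}. The model has the following features.
\begin{itemize}
\item A population of size $n$ is divided into one \emph{mobile} community and $K$ \emph{isolated} communities, which reach one another only through the mobile one. No community can sustain the infection by itself.
\item Infection and curing in the isolated communities are faster than in the mobile community by a factor $1/\eps$.
\item A campaigner scales the contact rates of the mobile nodes by $u(t)\in[0,1]$, pays $\int_0^Tu\,dt$, and receives the infection level of the mobile community at time $T$.
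\end{itemize}

The main result of \cite{AAS}, Theorem 5 there, concerns the \emph{threshold} policy, first off and then on, which is optimal in the limit $n=\infty$, $\eps=0$. If $\eps=C/\log n$ for a suitable $C$, this policy is within $O(1/\log n)$ of the best policy whose sample paths have at most $B$ discontinuities. The constant obtained grows exponentially in $B$. Two questions remain.
\begin{itemize}
\item Is a simple policy nearly optimal among \emph{all} policies, however $\eps$ and $n$ are related?
\item What is the true order of the loss, and is a threshold the right shape?
\end{itemize}

We answer them, for the same model and cost, in the following steps.
\begin{enumerate}
\item We compare the finite system with its fluid limit, with constants that do not depend on $\eps$ (Theorem \ref{thm:mf}).
\item We show that for $\eps\le\eps_0$ every optimal control of the two-timescale fluid system is \emph{on--off--on}: a short initial burst, a pause, and a final campaign (Theorem \ref{thm:shape}). The constant $\eps_0$ does not depend on the initial state.
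\item We show that this control is within $O(n^{-1/2})$ of the optimum over all admissible policies. Near almost every initial state, and for all small enough $\eps$, it is within $O(1/n)$ (Theorem \ref{thm:main}).
\item Under an explicit condition on the parameters, we show that both orders are best possible for open-loop policies, and that a threshold policy can be forced to lose order $\eps$ (Theorem \ref{thm:sharp}).
\end{enumerate}
In the regime $\eps=C/\log n$, the order $1/\log n$ in \cite{AAS} therefore cannot be improved in general for threshold policies. One more switch lowers it to $1/n$ at almost every initial state.

The burst has a simple explanation. Infection present in the isolated communities at time $0$ fades within a time of order $\eps$, and it can be worth transferring it to the mobile community before it does.

The main difficulty is to exclude all other switching. Singular arcs or extra switches inside a boundary layer change the cost only by $O(\eps)$, so the reduced system cannot detect them. We use a quantity that is nondecreasing along extremals, and bound its initial value by compressing the whole campaign in time. This shows that the switching function has only simple zeros, and an exchange argument then leaves at most two switches. The proof still works when the price of control varies slightly in time, and we use this freedom to obtain a growth inequality that is uniform in $\eps$.

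{\it Related works:} For a single timescale, mean-field approximation of Markov decision processes was developed by Gast, Gaujal and Le Boudec \cite{GGL}. Like \cite{AAS}, we use their idea of driving the fluid system with the random control path of the finite system. Rates of order $n^{-1/2}$ were proved by Cecchin \cite{Cecchin} and by B\"auerle and H\"ofer \cite{BH}. These results are for fixed transition rates and do not assert uniformity as $\eps\to0$. Without control, Gast \cite{Gast} proved that expectations have an error of order $1/n$, Allmeier and Gast \cite{AG} extended this to a population in a fast environment, and Bortolussi and Pa\v{s}kauskas \cite{BP} gave conditions under which the mean-field and quasi-equilibrium limits commute.

The contrast between an error $1/n$ at regular states and $n^{-1/2}$ in the worst case is known in other settings; see Fleming \cite{Fleming} on small-noise control, and Cardaliaguet et al.\ \cite{CJMS} and the references there on mean-field control. These works treat diffusions on one timescale under strict convexity assumptions, whereas our problem is affine in the control. Yan, Wang and Ying \cite{YWY} exhibit gaps of order $n^{-1/2}$ for fluid policies in restless bandits.

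On the deterministic side, extra switches in a boundary layer appear in the linear time-optimal problems of Kokotovi\'c and Haddad \cite{KH}. In nonlinear problems rapidly oscillating controls can beat the reduced problem (Gaitsgory \cite{Gaitsgory}), so the bound on discontinuities cannot be dropped on general grounds. Growth conditions and the reduction to switching times are established tools for bang-bang controls \cite{Felgenhauer,MO}; what we need in addition is uniformity in $\eps$. Our exchange argument uses the monotonicity and sublinearity of SIS dynamics \cite{LY,Smith}. The passage from growth to the rate $1/n$ resembles the margin argument for plug-in classifiers \cite{AT}.

{\it Organization:} The model is given in Section \ref{sec:model} and the results in Section \ref{sec:results}. Section \ref{sec:compare} collects estimates on the fluid system, and Section \ref{sec:shape} finds its optimal controls. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds on the gap, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:G} treats the reduced problem and Appendix \ref{app:mf} the mean-field estimate.

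\section{Model}\label{sec:model}

Community $0$ is mobile and communities $1,\dots,K$ are isolated. Community $k$ has $M_k=\lfloor nm_k\rfloor$ nodes, internal contact parameter $\gamma_k$ and curing parameter $\mu_k$. For $k\ge1$, its contact parameter with the mobile community is $\nu_k$. All these parameters are positive, and $\eps\in(0,1]$. Throughout we make the assumption labelled (A2) in \cite{AAS}.
\begin{itemize}
\item[({\bf H1})] $b_k:=\mu_k-m_k\gamma_k>0$ for $k=0,1,\dots,K$.
\end{itemize}

Let $nX(t)$ and $nY_k(t)$ be the numbers of infected nodes in communities $0$ and $k\ge1$. The process $Z=(X,Y)$ lives in $\cB=\prod_{k=0}^K[0,m_k]$. Under the control value $u$, its transitions and their rates are
\[
\begin{array}{llll}
X\to X+\frac1n: & (M_0-nX)(\gamma_0X+\nu\cdot Y)u, &\quad X\to X-\frac1n: & n\mu_0X,\\[3pt]
Y_k\to Y_k+\frac1n: & \eps^{-1}(M_k-nY_k)(\gamma_kY_k+\nu_kXu), &\quad Y_k\to Y_k-\frac1n: & \eps^{-1}n\mu_kY_k.
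\end{array}
\]
This is the $(\eps,n)$-system. Starting it at $z\in\cB$ means that $Z(0)=\lfloor nz\rfloor/n$.

Let $\cU$ be the set of measurable functions $[0,T]\to[0,1]$, identified when equal almost everywhere. A policy $\pi$ is \emph{admissible} if its control process is non-anticipative and has paths in $\cU$. Elements of $\cU$ are the \emph{open-loop} policies. The cost and the optimality gap of $\pi$ are
\[
V^{(\eps,n)}(z,\pi)=\E^\pi\Big[\int_0^Tu(t)\,dt-X(T)\Big],\qquad
\Gap(z,\pi)=V^{(\eps,n)}(z,\pi)-\inf_{\pi'}V^{(\eps,n)}(z,\pi'),
\]
where the infimum is over all admissible policies.

We write $|\cdot|$ for the $\ell^1$ norm and read vector inequalities componentwise. Positive constants $c,C$ may change from line to line. They depend on the parameters and on $T$, and in local statements on the reference state. They never depend on $\eps$, $n$ or the policy.

\section{Statements of the Main Results}\label{sec:results}

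The fluid limit, or $(\eps,\infty)$-system, has state $z=(x,y)\in\cB$ and dynamics
\begin{align}
\dot x&=f(z,u):=-\mu_0x+u(m_0-x)(\gamma_0x+\nu\cdot y),\label{eq:slow}\\
\eps\dot y_k&=g_k(z,u):=-d_k(y_k)+u\nu_kx(m_k-y_k),\qquad d_k(s):=b_ks+\gamma_ks^2.\label{eq:fast}
\end{align}
It leaves $\cB$ invariant. For this system we work with the reward, which is the negative of the cost. For the initial state $z$, put
\[
J(u)=J(u;z)=x(T)-\int_0^Tu\,dt,\qquad W(z)=\sup_{u\in\cU}J(u;z).
\]

\begin{theorem}\label{thm:mf}
Let $\pi$ be admissible, with control process $v$. For all $\eps\in(0,1]$, $n\ge1$ and $z\in\cB$,
\[
\big|V^{(\eps,n)}(z,\pi)+\E^\pi J(v;z)\big|\le C/\sqrt n .
\]
If $\pi$ is open-loop, the bound is $C/n$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:mf}.\end{IEEEproof}

For $0\le\sigma\le\tau\le T$, let $u_{\sigma,\tau}$ be the control that equals $0$ on $[\sigma,\tau)$ and $1$ elsewhere. The threshold policies are the controls $u_{0,\tau}$.

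\begin{theorem}\label{thm:shape}
There are $\eps_0,C_0>0$ such that, for all $\eps\le\eps_0$ and $z\in\cB$, the $(\eps,\infty)$-system has an optimal control, and every optimal control has the form $u_{\sigma,\tau}$ with $\sigma\le C_0\sqrt\eps$.
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:shape}.\end{IEEEproof}

Two scalar problems, neither involving $\eps$ or $n$, govern the two switches. For $u=1$ and frozen $x$, the equilibrium of \eqref{eq:fast} is
\begin{equation}\label{eq:ystar}
y_k^*(x)=\frac{-(b_k+\nu_kx)+\sqrt{(b_k+\nu_kx)^2+4\gamma_km_k\nu_kx}}{2\gamma_k}.
\end{equation}
Put $\beta(x)=(m_0-x)(\gamma_0x+\nu\cdot y^*(x))$, and let $\Phi_s$ be the flow of $\dot x=-\mu_0x+\beta(x)$. The reward of $u_{0,\tau}$ on the reduced system of \cite{AAS}, the $(0,\infty)$-system, is
\[
G(\tau,x)=\Phi_{T-\tau}(xe^{-\mu_0\tau})-(T-\tau).
\]
Subscripts on $G$ denote partial derivatives. Given $z=(x,y)$ and a maximizer $\tau^*$ of $G(\cdot,x)$, let $\eta$ solve $\eta'=g((x,\eta),1)$ with $\eta(0)=y$, and put
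\begin{equation}\label{eq:A}
\alpha(\theta)=(m_0-x)\big(\gamma_0x+\nu\cdot\eta(\theta)\big),\qquad
A(\theta)=\int_0^\theta\big[G_x(\tau^*,x)\alpha(s)-1\big]\,ds .
\end{equation}
We shall see that, when $\tau^*>0$, a burst of length $\eps\theta$ gains about $\eps A(\theta)$.

Call a maximizer \emph{nondegenerate} if it is an interior point with negative second derivative, or an endpoint with nonzero first derivative. A state $z=(x,y)$ with $0<x<m_0$ is \emph{regular} if
\begin{itemize}
\item[({\bf R1})] $G(\cdot,x)$ has a unique maximizer $\tau^*$ on $[0,T]$, and it is nondegenerate;
\item[({\bf R2})] either $\tau^*=0$, or $A$ has a unique maximizer $\theta^*$ on $[0,\infty)$ and it is nondegenerate.
\end{itemize}
The regular states form a relatively open subset of $\cB$ of full Lebesgue measure (Proposition \ref{prop:regular}). The following is our main result.

\begin{theorem}\label{thm:main}
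For $\eps\le\eps_0$ and $z\in\cB$, let $u^\eps$ be an optimal control as in Theorem \ref{thm:shape}.
\begin{enumerate}
\item[(a)] For all $z\in\cB$, $\eps\le\eps_0$ and $n\ge1$,
\[
\Gap(z,u^\eps)\le C/\sqrt n .
\]
\item[(b)] Every regular state has a neighborhood $\mathcal N$ in $\cB$, and constants $\eps_1,C>0$, such that for all $z\in\mathcal N$, $\eps\le\eps_1$ and $n\ge1$,
\[
\Gap(z,u^\eps)\le C/n .
\]
\item[(c)] Let $\tau^*$ maximize $G(\cdot,x)$, so that $u_{0,\tau^*}$ is the policy of \cite{AAS}. Then $\Gap(z,u_{0,\tau^*})\le C(\eps+n^{-1/2})$ for all $z\in\cB$, $\eps\in(0,1]$ and $n\ge1$. In the setting of (b), the bound is $C(\eps+1/n)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:upper}.\end{IEEEproof}

Lower bounds need a condition on the parameters, since for some parameters doing nothing is exactly optimal.
\begin{itemize}
\item[({\bf H2})] $T>m_0$, $\ \beta'(0)m_0e^{-\mu_0T}<1$, and some $x^\circ\in(0,m_0)$ satisfies
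\[
\max_\tau G(\tau,x^\circ)>G(T,x^\circ),\qquad (m_0-x^\circ)\sum_{k=1}^K\nu_km_k>\beta'(0)x^\circ .
\]
\end{itemize}
Section \ref{sec:example} gives parameters that satisfy both assumptions.

\begin{theorem}\label{thm:sharp}
Assume also ({\bf H2}). There are constants $c,C,\eps_1,n_1>0$, regular states $z^a,z^b$, and states $z_\eps$, such that the following hold for all $\eps\le\eps_1$ and $n\ge n_1$.
\begin{enumerate}
\item[(a)] $\Gap(z^a,u_{0,\tau})\ge c\eps-C/n$ for every $\tau\in[0,T]$.
\item[(b)] $\Gap(z^b,v)\ge c/n$ for every $v\in\cU$.
\item[(c)] $\Gap(z_\eps,v)\ge c/\sqrt n$ for every $v\in\cU$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:lower}.\end{IEEEproof}

\section{Comparison of the $(\eps,\infty)$ and $(0,\infty)$ Systems}\label{sec:compare}

\subsection{Preliminaries}

Let $b=\min_{k\ge1}b_k$ and $\psi_\eps(t)=\eps^{-1}e^{-bt/\eps}$. Write $\psi_\eps*\omega(t)=\int_0^t\psi_\eps(t-s)\omega(s)\,ds$. The next lemma replaces the usual Gronwall estimate, which would cost a factor $e^{C/\eps}$.

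\begin{lemma}\label{lem:gronwall}
Suppose that bounded nonnegative functions $a_1,a_2,\omega$ on $[0,T]$ and constants $\bar a_1,\bar a_2\ge0$ satisfy
\[
a_1(t)\le\bar a_1+C\int_0^t(a_1+a_2+\omega)\,ds,\qquad
a_2(t)\le\bar a_2e^{-bt/\eps}+C\psi_\eps*(a_1+\omega)(t).
\]
Put $D=\bar a_1+\eps\bar a_2+\|\omega\|_1$. Then $a_1(t)\le CD$ and $a_2(t)\le\bar a_2e^{-bt/\eps}+C(D+\psi_\eps*\omega(t))$.
\end{lemma}
\begin{IEEEproof}
Since $\int\psi_\eps\le1/b$, the second inequality gives $\int_0^ta_2\le\eps\bar a_2/b+C\int_0^t(a_1+\omega)$. Substitute this into the first and apply Gronwall's inequality to bound $a_1$. The second inequality then bounds $a_2$.
\end{IEEEproof}

The fast dynamics contract under every control, because
\begin{equation}\label{eq:contract}
g_k(\tilde z,v)-g_k(z,u)=-\big[b_k+\gamma_k(y_k+\tilde y_k)+v\nu_k\tilde x\big](\tilde y_k-y_k)+\nu_k(m_k-y_k)(v\tilde x-ux).
\end{equation}

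\begin{lemma}\label{lem:stab}
(a) Let $z(\cdot)$ and $\tilde z(\cdot)$ be fluid paths with controls $u$ and $v$. Put $D=|\tilde x(0)-x(0)|+\eps|\tilde y(0)-y(0)|+\|v-u\|_1$. Then
\[
|\tilde x(t)-x(t)|\le CD,\qquad
|\tilde y(t)-y(t)|\le|\tilde y(0)-y(0)|e^{-bt/\eps}+C\big(D+\psi_\eps*|v-u|(t)\big).
\]
(b) Fix $\delta>0$ and multiply $f$ and $g$ by a speed $a\in[\delta,1]$. The derivatives of $z(t)$ of order at most three with respect to $(a,z(0))$ are bounded uniformly in $t\le T$, $\eps$, $u$, $a$ and $z(0)$.
\end{lemma}
\begin{IEEEproof}
Part (a) follows from \eqref{eq:contract} and Lemma \ref{lem:gronwall} with $\omega=|v-u|$. In (b), each derivative solves the linearization of $\dot x=af$, $\eps\dot y=ag$, with bounded initial value and with a forcing term that is bounded once the derivatives of lower order are. The matrix $a\,\partial g/\partial y$ is diagonal with entries at most $-\delta b$. Apply Lemma \ref{lem:gronwall} with $\delta b$ in place of $b$, and induct on the order.
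\end{IEEEproof}

The Jacobian of $(f,g)$ has nonnegative off-diagonal entries on $\cB$. Hence, for a fixed control, the flow preserves the componentwise order.

To a fluid path $z(\cdot)$ with control $u$ we attach the co-state $(p,q)$ defined by $p(T)=1$, $q(T)=0$ and
\begin{align*}
-\dot p&=\big[-\mu_0+u(\gamma_0(m_0-2x)-\nu\cdot y)\big]p+u\sum_k\nu_k(m_k-y_k)q_k,\\
-\eps\dot q_k&=u\nu_k(m_0-x)p-\big[d_k'(y_k)+u\nu_kx\big]q_k .
\end{align*}
Here and below, sums over $k$ run from $1$ to $K$. The vector $(p(t),\eps q(t))$ is the gradient of $x(T)$ with respect to $z(t)$. The signs of the coefficients, and Lemma \ref{lem:gronwall} in reversed time, give
\begin{equation}\label{eq:pq}
c\le p\le C,\qquad 0\le q_k\le C .
\end{equation}
In particular, $\dot x$ and $\dot p$ are bounded. Variation of constants gives, for $s\le t$,
\begin{align}
y_k(t)&=\Gamma_k(s,t)y_k(s)+\frac{\nu_km_k}{\eps}\int_s^t\Gamma_k(r,t)\,u(r)x(r)\,dr,\label{eq:vy}\\
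q_k(s)&=\tilde\Gamma_k(s,t)q_k(t)+\frac{\nu_k}{\eps}\int_s^t\tilde\Gamma_k(s,r)\,u(r)(m_0-x(r))p(r)\,dr,\label{eq:vq}
\end{align}
where $\Gamma_k(s,t)$ and $\tilde\Gamma_k(s,t)$ lie between $e^{-C(t-s)/\eps}$ and $e^{-b(t-s)/\eps}$.

Put $\cH(z',u')=p(t)f(z',u')+q(t)\cdot g(z',u')$, with $t$ suppressed, and let $\nabla$ act on the state. For any absolutely continuous $e=(e_0,\dots,e_K)$,
\begin{equation}\label{eq:dual}
\frac d{dt}\Big(pe_0+\eps\sum_kq_ke_k\Big)=p\dot e_0+\eps\sum_kq_k\dot e_k-\nabla\cH(z,u)\cdot e .
\end{equation}
Since $\cH$ is quadratic in the state,
\begin{equation}\label{eq:S}
\cH(z+e,u)-\cH(z,u)-\nabla\cH(z,u)\cdot e=-S(e),
\end{equation}
where $S(e)=upe_0(\gamma_0e_0+\sum_k\nu_ke_k)+\sum_kq_ke_k(\gamma_ke_k+u\nu_ke_0)$.

\subsection{A One-sided Reduction for All Controls}

Let $\Psi(s,z)$ be the value of $x(s)$ under $u\equiv1$ from the initial state $z=(x,y)$.

\begin{lemma}\label{lem:reduce}
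For all $\eps\in(0,1]$, $z\in\cB$ and $s,\tau,h\in[0,T]$:
\begin{enumerate}
\item[(a)] $|\Psi(s,z)-\Phi_s(x)|\le C\eps$ and $|J(u_{0,\tau};z)-G(\tau,x)|\le C\eps$;
\item[(b)] if $u\in\cU$ vanishes on $[0,h)$, then $J(u;z)\le\max_{\tau\ge h}G(\tau,x)+C\eps$.
\end{enumerate}
In particular, $|W(z)-\max_\tau G(\tau,x)|\le C\eps$.
\end{lemma}
\begin{IEEEproof}
Along any fluid path, $\eps\frac d{dt}(y_k-y_k^*(x))\le g_k(z,1)+C\eps$. By \eqref{eq:contract}, $g_k(z,1)=-a_k(t)(y_k-y_k^*(x))$ with $a_k\ge b$. Hence $y_k-y_k^*(x)\le C(\eps+e^{-bt/\eps})$, and so
\begin{equation}\label{eq:onesided}
(m_0-x)(\gamma_0x+\nu\cdot y)\le\beta(x)+C(\eps+e^{-bt/\eps}).
\end{equation}
If $u\equiv1$, the same argument gives the matching lower bound, and Gronwall's inequality yields the first claim of (a). The second is the first applied from time $\tau$.

For general $u$, \eqref{eq:onesided} gives $x(T)\le\hat x(T)+C\eps$, where $\dot{\hat x}=-\mu_0\hat x+u\beta(\hat x)$ and $\hat x(0)=x(0)$. For this scalar system, on any finite horizon and from any positive initial value, a threshold control maximizes $\hat x(T)-\int u$ \cite[Thm.~6]{AAS}. From the initial value $0$ this is trivial. Applying it on $[h,T]$ proves (b).
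\end{IEEEproof}

By Lemma \ref{lem:stab}(b), the $z$-derivatives of $\Psi$ up to order three are bounded for $s\in[0,T]$. Taking $t=T$ and $a=s/T$ there, the $(s,z)$-derivatives up to order three are bounded for $s\ge\delta$. Interpolation with Lemma \ref{lem:reduce}(a) shows that, as $\eps\to0$,
\begin{equation}\label{eq:C2}
\begin{split}
&\Psi(s,z)-\Phi_s(x)\to0\ \text{ in $C^2(\cB)$, uniformly in $s\in[0,T]$,}\\
&\text{and in $C^2([\delta,T]\times\cB)$ for each $\delta>0$.}
\end{split}
\end{equation}

\section{Optimal Control of the $(\eps,\infty)$-system}\label{sec:shape}

\subsection{An Auxiliary Problem: Time-varying Price}

For $\lambda\in C^2[0,T]$, put $J_\lambda(u)=x(T)-\int_0^T\lambda u\,dt$. Theorem \ref{thm:shape} is the case $\lambda\equiv1$ of the following.

\begin{theorem}\label{thm:price}
There are $\kappa\in(0,\frac12]$ and $\eps_0,C_0>0$ with the following property. If $\|\lambda-1\|_{C^2}\le\kappa$ and $\eps\le\eps_0$, then from every initial state $J_\lambda$ has a maximizer, and every maximizer has the form $u_{\sigma,\tau}$ with $\sigma\le C_0\sqrt\eps$.
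\end{theorem}

Assume for now that $\|\lambda-1\|_{C^2}\le\frac12$ and $\eps\mu_0\le b/2$. The problem is affine in the control and its paths stay in a compact set, so a maximizer $u$ exists by Filippov's theorem \cite[Ch.~9]{Cesari}. Let $z$ and $(p,q)$ be its state and co-state. The switching function and the maximized Hamiltonian are
\begin{align}
\phi&=p(m_0-x)(\gamma_0x+\nu\cdot y)+x\sum_k\nu_kq_k(m_k-y_k)-\lambda,\label{eq:phi}\\
H&=\max_{u'\in[0,1]}\big[\cH(z,u')-\lambda u'\big]=\phi^+-\mu_0px-\sum_kq_kd_k(y_k).\nonumber
\end{align}
Pontryagin's principle for a free terminal state \cite[Ch.~4]{Cesari} says that $u=1$ a.e.\ on $\{\phi>0\}$, that $u=0$ a.e.\ on $\{\phi<0\}$, and that $H$ is absolutely continuous with $\dot H=-\dot\lambda u$.

Differentiate \eqref{eq:phi}. The terms of order $1/\eps$ that contain $u$ cancel, which leaves
\begin{equation}\label{eq:phidot}
\eps\dot\phi=\sum_k\nu_k\Big\{xq_k\big[d_k(y_k)+(m_k-y_k)d_k'(y_k)\big]-p(m_0-x)d_k(y_k)\Big\}+O(\eps).
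\end{equation}
The square bracket is at least $b_km_k$.

Let $P=px+\eps q\cdot y$ and $N=H+\mu_0P$. Using \eqref{eq:dual} with $e=z$ and \eqref{eq:S} with $e=-z$, we find $\dot P=S(z)\ge\gamma_0px^2u$. Therefore
\begin{align}
\dot N&\ge(\mu_0\gamma_0px^2-\dot\lambda)\,u,\label{eq:Ndot}\\
N&=\phi^+-\sum_kq_k\big(d_k(y_k)-\eps\mu_0y_k\big)\le\phi^+-\tfrac b2\,q\cdot y .\label{eq:N}
\end{align}
The initial value of $N$ measures the effect of starting late and running the same campaign in less time.

\begin{lemma}\label{lem:dilate}
For each $h\in(0,T/2]$ there is a control $u_h$ that vanishes on $[0,h)$ and satisfies
\[
J_\lambda(u_h)\ge J_\lambda(u)-hN(0)-C(h^2+\eps).
\]
\end{lemma}
\begin{IEEEproof}
Let $a=1-h/T$ and define $u_h(h+as)=u(s)$ for $s\in[0,T]$. At time $h$ the slow state is $e^{-\mu_0h}x(0)$. Let $j(h)$ be the reward obtained if the whole state at time $h$ is reset to $e^{-\mu_0h}z(0)$. By Lemma \ref{lem:stab}(a), $|J_\lambda(u_h)-j(h)|\le C\eps$.

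In the time variable $s$, the reset path starts at $e^{-\mu_0h}z(0)$ and has control $u$ and speed $a$. Its control cost is $a\int_0^T\lambda(h+as)u(s)\,ds$. Thus $j(0)=J_\lambda(u)$, and $|j''|\le C$ by Lemma \ref{lem:stab}(b). By \eqref{eq:dual}, the derivative of $x(T)$ in $a$ at $a=1$ is $\int_0^T\cH(z,u)\,ds$. Hence
\[
j'(0)=-\mu_0P(0)-\frac1T\int_0^TH\,ds-\int_0^T\Big(1-\frac sT\Big)\dot\lambda u\,ds .
\]
Since $\frac1T\int_0^TH\,ds=H(0)-\int_0^T(1-\frac sT)\dot\lambda u\,ds$, we get $j'(0)=-N(0)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:price}}

a) \emph{Small initial infection.} Let $x(0)\le\delta_0$. Comparison with the zero path in Lemma \ref{lem:stab}(a) gives
\[
x(t)\le C(\delta_0+\eps),\qquad |y(t)|\le C(e^{-bt/\eps}+\delta_0+\eps).
\]
If $\delta_0$ and $\eps$ are small, $\phi(t)\ge0$ forces $|y(t)|\ge c$ by \eqref{eq:phi}, and hence $t\le C\eps$. Near such a time, \eqref{eq:phidot} gives $\eps\dot\phi\le-c+C(\delta_0+\eps)<0$. Thus $u=u_{\sigma,T}$ with $\sigma\le C\eps$.

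Fix such a $\delta_0$, and from now on let $x(0)>\delta_0$, so that $x(t)\ge\delta_0e^{-\mu_0T}$. Below, $o(1)$ refers to $\eps\to0$ and is uniform in the initial state, the price and the maximizer.

b) \emph{An estimate where $\phi\le0$.} For small $\kappa$, \eqref{eq:Ndot} gives $\dot N\ge cu$. Lemma \ref{lem:dilate} with $h=\sqrt\eps$ and the optimality of $u$ give $N(0)\ge-C\sqrt\eps$. By \eqref{eq:N},
\begin{equation}\label{eq:key}
\phi(t)\le0\quad\Longrightarrow\quad q(t)\cdot y(t)+\int_0^tu\,ds\le C\sqrt\eps .
\end{equation}

c) \emph{The zeros of $\phi$ are simple.} Let $\phi(t)=0$. From \eqref{eq:vq} on $[t,T]$ and the bound on $\dot x$, we have $|q(t)|\le C(m_0-x(t)+\eps)$. Since $\lambda\ge\frac12$, \eqref{eq:phi} now gives
\begin{equation}\label{eq:room}
m_0-x(t)\ge c .
\end{equation}
We claim that
\begin{equation}\label{eq:minmax}
\min\{|y(t)|,|q(t)|\}=o(1),\qquad \max\{|y(t)|,|q(t)|\}\ge c .
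\end{equation}
Both claims are proved along sequences with $\eps\to0$. Extend $u$ by $0$ outside $[0,T]$.

Suppose that $|y(t)|$ stays away from $0$. By \eqref{eq:key}, $\min_kq_k(t)\to0$. By \eqref{eq:vq} and \eqref{eq:room}, $\int_t^{t+L\eps}u=o(\eps)$ for every fixed $L$. Using \eqref{eq:vq} again, $\limsup|q(t)|\le Ce^{-bL}$ for every $L$. This proves the first claim.

Suppose that both $y(t)\to0$ and $q(t)\to0$. Let $I=[s_0,s_0+\eps]\subset[0,T]$ contain $t$. By \eqref{eq:vy} to the left of $t$ and \eqref{eq:vq} to the right, $\int_Iu=o(\eps)$. The same formulas then show that $y\to0$ uniformly on $I$, and that $q\to0$ uniformly on $[s_0,s_0+L\eps]\cap[0,T]$ for every $L$. In particular $\phi\to0$ uniformly on $I$.

Let $v$ equal $1$ on $I$ and $u$ elsewhere, let $\tilde z$ be its path, and put $e=\tilde z-z$. By \eqref{eq:dual} and \eqref{eq:S},
\[
J_\lambda(v)-J_\lambda(u)=\int_I(1-u)\tilde\phi\,ds-\int_{s_0}^TS(e)\,ds,
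\]
where $\tilde\phi$ is \eqref{eq:phi} with $\tilde z$ in place of $z$ and the same co-state. Lemma \ref{lem:stab}(a) gives $|e_0|\le C\eps$ and $|e_k(s)|\le C(\eps+e^{-b(s-s_0)/\eps})$. Together with the smallness of $q$, this makes the last integral $o(\eps)$. On $I$ we have $\tilde\phi=p(m_0-x)\,\nu\cdot\tilde y+o(1)$, and $\tilde y_k(s)\ge c(s-s_0)/\eps$ by \eqref{eq:vy}. Hence $J_\lambda(v)-J_\lambda(u)\ge c\eps-o(\eps)>0$. This contradiction proves the second claim.

For small $\eps$, \eqref{eq:phidot}, \eqref{eq:room} and \eqref{eq:minmax} show that every zero is of one of two kinds:
\begin{itemize}
\item \emph{rising}: $|y|=o(1)$, $|q|\ge c$, and $\dot\phi>0$ a.e.\ nearby;
\item \emph{falling}: $|y|\ge c$, $|q|=o(1)$, and $\dot\phi<0$ a.e.\ nearby.
\end{itemize}
So $\phi$ has finitely many zeros and changes sign at each interior one.

d) \emph{There is no interior interval of activity.} Suppose that $\phi>0$ between consecutive zeros $t_1,t_2$ with $0<t_1<t_2<T$, and take the first such pair. Then $t_1$ is rising and $t_2$ is falling. Since $|\dot y|\le C/\eps$, the length $l=t_2-t_1$ is at least $c\eps$. Let $t_3$ be the next zero, or $T$ if there is none. Put $h=t_3-t_2$ and $\rho=e^{-\mu_0h}$.

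Exchange the two intervals: let $v$ be $0$ on $[t_1,t_1+h)$, $1$ on $[t_1+h,t_3)$, and $u$ elsewhere. Let $\tilde z$ be its path. The control cost changes by at most $\kappa lh$.

Let $\zeta$ and $\tilde\zeta$ be the paths with control $1$ started at $(x(t_1),0)$ and $(\rho x(t_1),0)$, with slow components $\zeta_0,\tilde\zeta_0$. Monotonicity gives $\tilde z(t_3)\ge\tilde\zeta(l)$. Since $|y(t_1)|=o(1)$, Lemma \ref{lem:stab}(a) shows that $\zeta(l)$ differs from $z(t_2)$ by $o(\eps)$ in the slow component and by $o(1)$ in the fast ones. The quadratic terms of $f$ and $g$ are nonpositive, and so
\[
f(\rho\zeta,1)-\rho f(\zeta,1)\ge\rho(1-\rho)\gamma_0\zeta_0^2\ge ch,\qquad g(\rho\zeta,1)-\rho g(\zeta,1)\ge0 .
\]
The difference $\tilde\zeta-\rho\zeta$ starts at $0$ and solves a linear system with nonnegative off-diagonal coefficients and these forcing terms. Hence $\tilde\zeta\ge\rho\zeta$ and $\tilde\zeta_0(l)\ge\rho\zeta_0(l)+clh$. As $x(t_3)=\rho x(t_2)$, we obtain
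\begin{equation}\label{eq:exchange}
\tilde x(t_3)-x(t_3)\ge clh-o(\eps),\qquad |\tilde y(t_3)|\ge c .
\end{equation}
The constant multiplying $lh$ does not depend on $\kappa$. We distinguish three cases.

\emph{Case 1: $t_3<T$.} Then $t_3$ is rising, so $|y(t_3)|=o(1)$ and $|q(t_3)|\ge c$. By \eqref{eq:vq}, $\int_{t_3}^{t_3+L\eps}u\ge c\eps$ for some constant $L$. Consider any path driven by $u$ after $t_3$ whose slow state at $t_3$ is $x(t_3)$. By \eqref{eq:vq} and \eqref{eq:room}, its co-state satisfies $q_k(t_3)\ge c$ for every $k$. Now move the state at time $t_3$ along the segments
\[
z(t_3)\ \to\ (x(t_3),0)\ \to\ (x(t_3),\tilde y(t_3))\ \to\ \tilde z(t_3).
\]
The gradient of $x(T)$ is $(p,\eps q)$. By \eqref{eq:pq} and \eqref{eq:exchange}, the three moves change $x(T)$ by at least $-o(\eps)$, $c\eps$ and $c_1lh-o(\eps)$, with $c_1$ independent of $\kappa$. For $\kappa\le c_1$ we get $J_\lambda(v)-J_\lambda(u)\ge c\eps-o(\eps)>0$.

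\emph{Case 2: $t_3=T$ and $h\ge T/3$.} For small $\kappa$, \eqref{eq:exchange} gives $J_\lambda(v)-J_\lambda(u)\ge clh-o(\eps)\ge c\eps-o(\eps)>0$.

\emph{Case 3: $t_3=T$ and $h<T/3$.} By \eqref{eq:key}, $l\le C\sqrt\eps$, so $t_1>T/2$. Our pair was the first one, so before $t_1$ the control is on only during an initial interval, of length at most $C\sqrt\eps$ by \eqref{eq:key}. Hence $|y(t_1)|\le Ce^{-c/\eps}$. But $\dot N\ge cu$ and \eqref{eq:N} give
\[
c\eps\le N(t_2)-N(t_1)\le-N(t_1)\le C|y(t_1)| .
\]

Each case is impossible for small $\eps$. So every component of $\{\phi>0\}$ has $0$ or $T$ as an endpoint, and $u=u_{\sigma,\tau}$. If $\sigma<\tau$, then \eqref{eq:key} gives $\sigma\le C\sqrt\eps$. Otherwise $u\equiv1=u_{0,0}$. This proves Theorems \ref{thm:price} and \ref{thm:shape}. \hfill$\IEEEQEDclosed$

\section{Near-optimality on the $(\eps,n)$-system}\label{sec:upper}

\subsection{The Reward as a Function of the Switching Times}

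Put $\cJ(\theta,\tau)=J(u_{\eps\theta,\tau};z)$ for $0\le\theta\le C_0/\sqrt\eps$ and $\eps\theta\le\tau\le T$.

\begin{lemma}\label{lem:expand}
Fix $\bar z=(\bar x,\bar y)\in\cB$ and $\delta>0$, and define $\eta$ and $\alpha$ as in \eqref{eq:A} at $\bar z$. As $(\eps,z)\to(0,\bar z)$, the following hold uniformly in $\theta$ and in the stated range of $\tau$.
\begin{enumerate}
\item[(a)] For all $\tau$: $\cJ=G(\tau,\bar x)+o(1)$.
\item[(b)] For $\tau\in[\delta,T]$: $\eps^{-1}\cJ_\theta=G_x(\tau,\bar x)\alpha(\theta)-1+o(1)$ and $\eps^{-1}\cJ_{\theta\theta}=G_x(\tau,\bar x)\alpha'(\theta)+o(1)$.
\item[(c)] For $\tau\in[\delta,T-\delta]$: $\cJ_{\tau\tau}=G_{\tau\tau}(\tau,\bar x)+o(1)$ and $\cJ_{\theta\tau}=O(\eps)$.
\item[(d)] If $\beta(\bar xe^{-\mu_0T})<1$, there is $c>0$ such that eventually $\cJ(\theta,\tau)\le\cJ(\theta,T)-c(T-\tau)$ for $\tau\in[T-c,T]$.
\end{enumerate}
\end{lemma}
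\begin{IEEEproof}
Part (a) follows from Lemmas \ref{lem:stab}(a) and \ref{lem:reduce}(a).

During the burst, $x(t)=\bar x+o(1)$. By \eqref{eq:contract}, $y(\eps\theta)=\eta(\theta)+o(1)$ uniformly in $\theta$, and by \eqref{eq:fast} the same holds for the first derivatives in $\theta$. The function $\hat x(\theta)=e^{\mu_0\eps\theta}x(\eps\theta)$ therefore satisfies
\[
\hat x=\bar x+o(1),\qquad \hat x'=\eps(\alpha+o(1)),\qquad \hat x''=\eps(\alpha'+o(1)).
\]
The state at time $\tau$ is $(e^{-\mu_0\tau}\hat x(\theta),\hat y)$, where
\[
\hat y_k=\frac{b_k\,y_k(\eps\theta)E_k}{b_k+\gamma_k\,y_k(\eps\theta)(1-E_k)},\qquad E_k=e^{-b_k(\tau/\eps-\theta)} .
\]
For $\tau\ge\delta$, $\hat y$ and its first two derivatives in $(\theta,\tau)$ are $O(e^{-c/\eps})$. Since
\begin{equation}\label{eq:JPsi}
\cJ(\theta,\tau)=\Psi\big(T-\tau,(e^{-\mu_0\tau}\hat x(\theta),\hat y)\big)-(T-\tau)-\eps\theta,
\end{equation}
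parts (b) and (c) follow from the chain rule and \eqref{eq:C2}.

For (d), along the path of $u_{\eps\theta,\tau}$ we have
\[
\cJ(\theta,\tau)-\cJ(\theta,T)=\int_\tau^T\big[e^{-\mu_0(T-t)}(m_0-x)(\gamma_0x+\nu\cdot y)-1\big]dt .
\]
By \eqref{eq:onesided}, the integrand is at most $\beta(\bar xe^{-\mu_0T})-1+C(T-\tau)+o(1)$ for $\tau\ge T/2$.
\end{IEEEproof}

\subsection{A Growth Inequality Uniform in $\eps$}

\begin{prop}\label{prop:growth}
Let $\bar z$ be regular. There is $c>0$ such that, for $(\eps,z)$ close enough to $(0,\bar z)$, the optimal control $u^\eps=u_{\sigma_\eps,\tau_\eps}$ is unique and every $v\in\cU$ satisfies
\begin{equation}\label{eq:growth}
W(z)-J(v;z)\ge c\int_0^T|v-u^\eps|\,s_\eps\,dt,\qquad s_\eps(t):=\min\{|t-\sigma_\eps|,|t-\tau_\eps|\}.
\end{equation}
\end{prop}
\begin{IEEEproof}
It suffices to prove \eqref{eq:growth} for one optimal control, since uniqueness then follows.

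a) \emph{The case $\tau^*=0$.} By ({\bf R1}), $G(\tau,\bar x)\le G(0,\bar x)-c_1\tau$ for some $c_1>0$. Let $u$ be optimal for the constant price $\lambda=1+\kappa'$, and let $u_h$ be as in Lemma \ref{lem:dilate}. By Lemma \ref{lem:reduce},
\[
J_\lambda(u)\ge G(0,\bar x)-\kappa'T-o(1),\qquad J_\lambda(u_h)\le G(0,\bar x)-c_1h+o(1).
\]
Thus $hN(0)\ge c_1h-Ch^2-\kappa'T-o(1)$, which is positive if first $h$ and then $\kappa'>0$ are fixed small enough. By \eqref{eq:Ndot} and \eqref{eq:N}, $\phi>0$ throughout, so $u\equiv1$. Its optimality for $J_\lambda$ says that $J(1)-J(v)\ge\kappa'\int(1-v)$ for all $v$. This gives \eqref{eq:growth} with $\sigma_\eps=\tau_\eps=0$.

b) \emph{The case $\tau^*>0$: on--off--on competitors.} Let $(\theta_\eps,\tau_\eps)$ maximize $\cJ$, and put $\sigma_\eps=\eps\theta_\eps$. By Theorem \ref{thm:shape} the maximum is $W(z)$, and by Lemma \ref{lem:expand}(a), $\tau_\eps\to\tau^*$. We show that
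\begin{equation}\label{eq:twopar}
W(z)-J(u_{\sigma,\tau})\ge c\big[(\sigma-\sigma_\eps)^2+(\tau-\tau_\eps)^2\big]\qquad\text{whenever }\sigma=\eps\theta\le C_0\sqrt\eps .
\end{equation}

By Lemma \ref{lem:expand}(b), the first two derivatives of $\eps^{-1}\cJ(\cdot,\tau_\eps)$ converge uniformly to those of $A$. As $\theta\to\infty$, $A'(\theta)\to G_x(\tau^*,\bar x)\beta(\bar x)-1$, which is negative by Proposition \ref{prop:G}(a). With ({\bf R2}), it follows that $\theta_\eps\to\theta^*$ and
\begin{equation}\label{eq:thetagrowth}
W(z)-\cJ(\theta,\tau_\eps)\ge c\eps\min\{|\theta-\theta_\eps|,|\theta-\theta_\eps|^2\}\ge c\,\eps^{-1/2}(\sigma-\sigma_\eps)^2 .
\end{equation}
The first inequality uses nondegeneracy near $\theta^*$, uniqueness on bounded sets, and the negative slope for large $\theta$. The second uses $|\theta-\theta_\eps|\le C_0/\sqrt\eps$.

If $\tau$ lies outside a fixed neighborhood of $\tau^*$, the left side of \eqref{eq:twopar} is at least $c$, by Lemma \ref{lem:expand}(a). So let $\tau$ be near $\tau^*$.

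If $\tau^*=T$, then $1-\beta(\bar xe^{-\mu_0T})=G_\tau(T,\bar x)>0$ by \eqref{eq:Gtau} and ({\bf R1}). Lemma \ref{lem:expand}(d) gives $\tau_\eps=T$ and, with \eqref{eq:thetagrowth}, proves \eqref{eq:twopar}.

If $\tau^*<T$, then $\cJ_\tau(\theta_\eps,\tau_\eps)=0$, and Lemma \ref{lem:expand}(c) gives
\[
\cJ(\theta,\tau)\le\cJ(\theta,\tau_\eps)+C|\sigma-\sigma_\eps||\tau-\tau_\eps|-c(\tau-\tau_\eps)^2 .
\]
The factor $\eps^{-1/2}$ in \eqref{eq:thetagrowth} absorbs the cross term, and \eqref{eq:twopar} follows.

c) \emph{The case $\tau^*>0$: all competitors.} Let $w(t)=(t-\sigma_\eps)(t-\tau_\eps)$ and $\lambda=1+\kappa'w$. Then
\begin{equation}\label{eq:tilt}
J_\lambda(u^\eps)-J_\lambda(v)=W(z)-J(v)-\kappa'\int_0^Tw\,(u^\eps-v)\,dt .
\end{equation}
For $v=u_{\sigma,\tau}$ the integral equals $\int_\sigma^{\sigma_\eps}w+\int_{\tau_\eps}^\tau w$, which is at most $\frac T2[(\sigma-\sigma_\eps)^2+(\tau-\tau_\eps)^2]$. Fix $\kappa'>0$ so small that Theorem \ref{thm:price} applies and, by \eqref{eq:twopar}, \eqref{eq:tilt} is nonnegative for all such $v$ with $\sigma\le C_0\sqrt\eps$. By Theorem \ref{thm:price}, one of these controls maximizes $J_\lambda$ over $\cU$. So \eqref{eq:tilt} is nonnegative for every $v\in\cU$. Finally, $w(u^\eps-v)=|w||u^\eps-v|$ and $|w|\ge\frac12(\tau_\eps-\sigma_\eps)s_\eps\ge c\,s_\eps$.
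\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

By Theorem \ref{thm:mf}, $V^{(\eps,n)}(z,u^\eps)\le-W(z)+C/n$, and every admissible policy costs at least $-W(z)-C/\sqrt n$. This proves (a).

For (b), let $\pi$ be admissible with control process $v$. Apply Theorem \ref{thm:mfgeneral} of Appendix \ref{app:mf} with the reference control $u^\eps$, and apply \eqref{eq:growth} to each sample path of $v$. With the process $R$ of that theorem,
\begin{align*}
-V^{(\eps,n)}(z,\pi)&\le W(z)+\frac Cn+\E\int_0^T|v-u^\eps|\,(R-cs_\eps)\,dt\\
&\le W(z)+\frac Cn+\int_0^T\E\big(R(t)-cs_\eps(t)\big)^+dt .
\end{align*}
Since $\E R(t)^4\le C/n^2$ and $(R-a)^+\le\min\{R,R^4/a^3\}$, the last integral is at most
\[
C\int_0^\infty\min\{n^{-1/2},n^{-2}s^{-3}\}\,ds\le C/n .
\]
This proves (b).

For (c), Lemma \ref{lem:reduce} and Theorem \ref{thm:mf} give $V^{(\eps,n)}(z,u_{0,\tau^*})\le-W(z)+C(\eps+1/n)$. Combine this with the same two lower bounds on the optimal cost. \hfill$\IEEEQEDclosed$

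\section{Lower Bounds on the Optimality Gap}\label{sec:lower}

\subsection{Preliminaries}

Assume ({\bf H2}) and put $t_0=(T-m_0)/3$. Since $G(\tau,x)\le m_0-(T-\tau)$ and $G(T,x)\ge0$, every maximizer of $G(\cdot,x)$ is at least $3t_0$. For initial states $(\xi,0)$ we write $W(\xi)$ and $J(v;\xi)$.

\begin{lemma}\label{lem:early}
For all small $\eps$, all $\xi\in[0,m_0]$ and all $v\in\cU$, we have $W(\xi)-J(v;\xi)\ge c\int_0^{t_0}v\,dt$. In particular, the optimal controls from $(\xi,0)$ are threshold controls that vanish on $[0,t_0]$.
\end{lemma}
\begin{IEEEproof}
Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,t_0]$ and to $0$ on $[2t_0,T]$. Put $\lambda=1-\kappa'\chi$. We claim that, for small $\kappa'>0$ and $\eps$, every maximizer of $J_\lambda$ vanishes on $[0,2t_0]$.

If not, Theorem \ref{thm:price} provides counterexamples $u_{\eps\theta,\tau}$ along a sequence with $(\eps,\kappa',\xi,\tau)\to(0,0,\bar x,\bar\tau)$. By Lemma \ref{lem:expand}(a), $\bar\tau$ maximizes $G(\cdot,\bar x)$, so eventually $\tau>2t_0$. Since $\eta(0)=0$, we have $\eta\le y^*(\bar x)$ and $\alpha\le\beta(\bar x)$. By Lemma \ref{lem:expand}(b) and Proposition \ref{prop:G}(a), $J_\lambda(u_{\eps\theta,\tau})$ is eventually strictly decreasing in $\theta$. So $\theta=0$, a contradiction.

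Fix such a $\kappa'$. Then $J(v;\xi)+\kappa'\int_0^{t_0}v\le\max J_\lambda\le W(\xi)$.
\end{IEEEproof}

The next lemma bounds from below the gain from one observation at time $t_0$. For $v\in\cU$, put
\[
\tilde v=v\mathbf 1_{[t_0,T]},\qquad \cL(\xi)=W(\xi)-J(\tilde v;\xi).
\]

\begin{lemma}\label{lem:observe}
Fix $\delta>0$ and $L\ge1$. There are $c_L,n_L>0$ such that the following holds for all small $\eps$, all $n\ge n_L$, $x\in[\delta,m_0-\delta]$ and $v\in\cU$. If $\cL\ge a$ on one of the two intervals $x\pm[L,2L]/\sqrt n$, then
\[
\Gap((x,0),v)\ge c_L(a-C/n),
\]
where $C$ does not depend on $L$.
\end{lemma}
\begin{IEEEproof}
Write $\Delta$ for the gap. By Theorem \ref{thm:mf}, $W(x)-J(v;x)\le\Delta+C/n$. Lemma \ref{lem:early} then gives $\int_0^{t_0}v\le C(\Delta+1/n)$.

Construct the $(\eps,n)$-system under $v$ from independent Poisson clocks, with a curing clock of rate $\mu_0$ at each mobile node. Let $\mathcal C$ be the $\sigma$-field of these curing clocks on $[0,t_0]$. Let $nX^\circ$ count the initially infected mobile nodes whose curing clocks do not ring by time $t_0$. It is binomial with parameters $\lfloor nx\rfloor$ and $e^{-\mu_0t_0}$. Let $\mathcal A\in\mathcal C$ be the event that $\xi:=e^{\mu_0t_0}X^\circ$ lies in the given interval. By the Berry--Esseen theorem, $\Pr(\mathcal A)$ is bounded below for $n\ge n_L$.

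Given $\mathcal C$, mobile infections occur at rate at most $Cnv$, and $\eps Y_k$ has drift at most $Cv$. Hence $D:=X(t_0)-X^\circ+\eps|Y(t_0)|$, in which $X(t_0)\ge X^\circ$, satisfies $\E[D\mid\mathcal C]\le C\int_0^{t_0}v$.

Let $U(z',v')$ be the expected reward of the finite system on $[t_0,T]$ from $z'$ under the open-loop control $v'$. It is admissible to follow $v$ until $t_0$ and then choose $v'$ as a function of $Z(t_0)$. Therefore
\[
\Delta\ge\E\Big[\sup_{v'}U(Z(t_0),v')-U(Z(t_0),v)\Big].
\]
The integrand is nonnegative. On $\mathcal A$, Theorem \ref{thm:mf} on $[t_0,T]$ and Lemma \ref{lem:stab}(a) give
\[
\big|U(Z(t_0),v')-J(v'\mathbf 1_{[t_0,T]};\xi)\big|\le C(D+1/n)
\]
for every $v'$. By Lemma \ref{lem:early}, the integrand is thus at least $\cL(\xi)-C(D+1/n)$ on $\mathcal A$. We obtain $\Delta\ge\Pr(\mathcal A)(a-C\Delta-C/n)$, and the claim follows on rearranging.
\end{IEEEproof}

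\subsection{Proof of Theorem \ref{thm:sharp}}

By ({\bf H2}), all maximizers of $G(\cdot,x)$ lie in $(0,T)$ when $x$ is near $x^\circ$.

a) Let $z^a=(x,y)$ be a regular state close to $(x^\circ,m_1,\dots,m_K)$. Since $G_\tau(\tau^*,x)=0$, \eqref{eq:Gtau} gives $G_x(\tau^*,x)\ge1/(x\beta'(0))$. The last inequality of ({\bf H2}) now gives $A'(0)>0$, so $A(\theta^*)>0$. Let $\tau'_\eps$ maximize $\cJ(0,\cdot)$. Then $\tau'_\eps\to\tau^*$, and by Lemma \ref{lem:expand}(b),
\[
W(z^a)-\max_\tau J(u_{0,\tau})\ge\cJ(\theta^*,\tau'_\eps)-\cJ(0,\tau'_\eps)=\eps\big(A(\theta^*)+o(1)\big).
\]
Theorem \ref{thm:mf} transfers this to the finite system with an error $C/n$.

b) Take an open interval near $x^\circ$ on which ({\bf R1}) holds. On it, $\tau^*(x)$ is smooth with derivative $-G_{\tau x}/G_{\tau\tau}$. It is not constant, because for fixed $\tau$ the analytic function $G_\tau(\tau,\cdot)$ equals $1$ at $0$ and so cannot vanish on an interval. Choose $x$ with $G_{\tau x}(\tau^*,x)\ne0$. The state $z^b=(x,0)$ is regular by Proposition \ref{prop:regular}.

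For $(\eps,\xi)$ near $(0,x)$, the optimal control from $(\xi,0)$ is $u_{0,\tau_\eps(\xi)}$ with $\tau_\eps(\xi)$ near $\tau^*$. By \eqref{eq:JPsi} and \eqref{eq:C2}, the function $(\tau,\xi)\mapsto J(u_{0,\tau};\xi)$ converges to $G$ in $C^2$ near $(\tau^*,x)$. Its $\tau$-derivative vanishes at $(\tau_\eps(\xi),\xi)$, so the mean value theorem gives $|\tau_\eps(\xi)-\tau_\eps(\xi')|\ge c|\xi-\xi'|$.

The set $\{s_\eps\le s\}$ has measure at most $4s$, so the integral in \eqref{eq:growth} is at least $\|v-u^\eps\|_1^2/16$. Apply this to $\tilde v$ at $\xi$ and at $\xi'$. The triangle inequality gives
\[
\cL(\xi)+\cL(\xi')\ge c|\tau_\eps(\xi)-\tau_\eps(\xi')|^2\ge c_2|\xi-\xi'|^2 .
\]
For large $n$, therefore, $\cL\ge2c_2L^2/n$ on the whole of one of the intervals $x\pm[L,2L]/\sqrt n$. Choose $L$ so that $2c_2L^2$ exceeds the constant $C$ of Lemma \ref{lem:observe}, and apply that lemma.

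c) Let
\[
x_\eps=\inf\{\xi\in[0,m_0]:W(\xi)>\xi e^{-\mu_0T}\},\qquad z_\eps=(x_\eps,0).
\]
This is the first level at which campaigning pays. By ({\bf H2}) and Lemma \ref{lem:reduce}, $x_\eps\le x^\circ$ for small $\eps$. Paths from $(\xi,0)$ satisfy $|z(t)|\le C\xi$, so $\phi<0$ throughout when $\xi$ is small. Hence $x_\eps\ge\delta$ for a fixed $\delta>0$. By continuity, $u\equiv0$ is optimal at $x_\eps$.

At every level in the set that defines $x_\eps$, an optimal control is $u_{0,\tau}$ with $\tau<T$. By ({\bf H2}) and $\beta(x)\le\beta'(0)x$, Lemma \ref{lem:expand}(d) applies at every state, and by compactness $\tau\le T-c$. Letting the level decrease to $x_\eps$, we find a second optimal control $u_{0,\tau_\eps}$ at $x_\eps$, with $\tau_\eps\le T-c$.

Let $\varsigma^+$, $\varsigma^-$ and $\varsigma$ be the derivatives at $x_\eps$ of $J(u_{0,\tau_\eps};\cdot)$, $J(0;\cdot)$ and $J(\tilde v;\cdot)$. Consider any sequence $\eps\to0$ with $(x_\eps,\tau_\eps)\to(\bar x,\bar\tau)$. Both $\bar\tau<T$ and $T$ maximize $G(\cdot,\bar x)$. By \eqref{eq:C2} and Proposition \ref{prop:G}(b),
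\[
\varsigma^+-\varsigma^-\to G_x(\bar\tau,\bar x)-G_x(T,\bar x)>0 .
\]
So $\varsigma^+-\varsigma^-\ge2c$ for all small $\eps$, and either $\varsigma^+-\varsigma\ge c$ or $\varsigma-\varsigma^-\ge c$. The three functions have bounded second derivatives by Lemma \ref{lem:stab}(b). Hence
\[
\cL(\xi)\ge c|\xi-x_\eps|-C|\xi-x_\eps|^2
\]
to the right of $x_\eps$ in the first case, and to the left in the second. Lemma \ref{lem:observe} with $L=1$ completes the proof. \hfill$\IEEEQEDclosed$

\subsection{An Example}\label{sec:example}

Take the parameters of \cite[Sec.~V]{AAS} with all rates multiplied by $\Lambda$:
\[
K=2,\quad m_0=0.4,\quad m_1=m_2=0.3,\quad \gamma_k=\Lambda,\quad\mu_k=2\Lambda,\quad\nu_k=8\Lambda .
\]
Let $T=0.5$ and $x^\circ=0.1$. Then ({\bf H1}) holds, $T>m_0$, and
\[
\beta'(0)=m_0\Big(\gamma_0+\sum_km_k\nu_k^2/b_k\Big)\in(9.4\Lambda,\,9.5\Lambda).
\]
So $\beta'(0)m_0e^{-\mu_0T}<1$ for large $\Lambda$, and $(m_0-x^\circ)\sum_k\nu_km_k=1.44\Lambda>\beta'(0)x^\circ$.

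By \eqref{eq:ystar}, $\beta(0.2)>0.48\Lambda>0.2\mu_0$. As $\beta(x)/x$ decreases, the flow $\Phi$ moves upward on $(0,0.2]$. It carries $0.1e^{-0.7\Lambda}$ to $0.2$ in time at most $0.7/7.4+O(1/\Lambda)$, which is below $0.15$ for large $\Lambda$. Hence $G(0.35,x^\circ)\ge0.05>0.1e^{-\Lambda}=G(T,x^\circ)$. Thus ({\bf H2}) holds for all large $\Lambda$.

\section{Conclusion}\label{sec:conclusion}

For the model and cost of \cite{AAS} and small $\eps$, we have shown the following.
\begin{itemize}
\item The two-timescale fluid problem is solved exactly by choosing two switching times.
\item Against all admissible policies, and with no relation between $\eps$ and $n$, the resulting control loses $O(n^{-1/2})$ at every state and $O(1/n)$ near each regular state.
\item Under ({\bf H2}), neither order can be improved by an open-loop policy, and omitting the initial burst can cost order $\eps$.
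\end{itemize}
Our $\eps_0$ comes partly from a compactness argument and is not explicit. We do not know whether the on--off--on form persists for all $\eps$. The lower bounds concern open-loop policies only, and it remains open whether choosing the two switching times by feedback gives a gap $O(1/n)$ uniformly over all initial states.

\appendices

\section{Proof of properties of the function $G$ and of regular states}\label{app:G}

The functions $y_k^*$ vanish at $0$ and are increasing and concave \cite[Prop.~1]{AAS}. Hence
\[
r(x):=\beta(x)/x=(m_0-x)\big(\gamma_0+\nu\cdot y^*(x)/x\big)
\]
satisfies $r'<0$ on $(0,m_0]$, with $r(0)=\beta'(0)$. By \eqref{eq:ystar}, $G$ is real analytic near $[0,T]\times[0,m_0]$. Since $\partial_s\Phi_s(x)=(\beta(x)-\mu_0x)\Phi_s'(x)$, we have
\begin{equation}\label{eq:Gtau}
G_x=e^{-\mu_0\tau}\Phi'_{T-\tau}(xe^{-\mu_0\tau})>0,\qquad G_\tau=1-x\,r(xe^{-\mu_0\tau})\,G_x .
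\end{equation}

\begin{prop}\label{prop:G}
(a) If $\tau>0$ maximizes $G(\cdot,x)$, then $G_x(\tau,x)\beta(x)<1$.

(b) If $0<x<m_0$ and $\tau<\tau'$ both maximize $G(\cdot,x)$, then $G_x(\tau,x)>G_x(\tau',x)$.
\end{prop}
\begin{IEEEproof}
Part (a) is trivial for $x=0$. Otherwise $G_\tau\ge0$ gives $G_x\beta(x)<x\,r(xe^{-\mu_0\tau})G_x\le1$. In (b), $G_\tau(\tau,x)\le0\le G_\tau(\tau',x)$, and so
\[
xG_x(\tau,x)\ge1/r(xe^{-\mu_0\tau})>1/r(xe^{-\mu_0\tau'})\ge xG_x(\tau',x).
\]
\end{IEEEproof}

\begin{prop}\label{prop:regular}
The set of regular states is relatively open in $\cB$ and has full measure. If $x\in(0,m_0)$ satisfies ({\bf R1}) and $y\le y^*(x)$, then $(x,y)$ is regular.
\end{prop}
\begin{IEEEproof}
Suppose ({\bf R1}) holds with $\tau^*>0$. By \eqref{eq:contract}, $|\alpha(\theta)-\beta(x)|\le Ce^{-b\theta}$. By Proposition \ref{prop:G}(a), $A'<0$ outside a bounded interval that can be chosen independently of $y$ and locally uniformly in $x$. On a compact interval, having a unique nondegenerate maximizer is stable under $C^2$-small perturbations, and such a maximizer stays at an endpoint if it starts there. This proves openness. If $y\le y^*(x)$, then $\alpha\le\beta(x)$, so $A'<0$ everywhere and ({\bf R2}) holds with $\theta^*=0$.

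For the measure statement we use a standard envelope argument. Let $F(s,\xi)$ be $C^2$ on a compact rectangle. Then $\max_sF(s,\cdot)$ is a convex function minus a quadratic, so at almost every $\xi$ it is touched from above by a parabola. The difference between $F$ and this parabola has a local maximum at $(s,\xi)$ for each maximizer $s$. The first and second order conditions show that, at such a $\xi$,
\begin{enumerate}
\item[(i)] all maximizers have the same value of $F_\xi$;
\item[(ii)] an interior maximizer with $F_{ss}=0$ has $F_{s\xi}=0$.
\end{enumerate}

Take $F=G$ and $\xi=x$. Uniqueness follows from (i) and Proposition \ref{prop:G}(b). If $G_{\tau\tau}=G_{\tau x}=0$ at a point with $x>0$, differentiating \eqref{eq:Gtau} in $\tau$ gives $r'(xe^{-\mu_0\tau})G_x=0$, which is false. So interior maximizers are nondegenerate, by (ii). The analytic functions $G_\tau(0,\cdot)$ and $G_\tau(T,\cdot)$ equal $1$ at $0$, and so have finitely many zeros. Thus ({\bf R1}) holds for almost every $x$.

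Fix such an $x$ with $\tau^*>0$, fix $y_2,\dots,y_K$, and take $F=A$ and $\xi=y_1$. We have
\[
A_{\theta y_1}=G_x(\tau^*,x)(m_0-x)\nu_1\,\partial\eta_1(\theta)/\partial y_1>0 .
\]
So (i) gives uniqueness and (ii) gives nondegeneracy in the interior. Also, $A'(0)=0$ for at most one $y_1$. Fubini's theorem completes the proof.
\end{IEEEproof}

\section{A mean-field estimate uniform in the timescale}\label{app:mf}

We prove a refinement of Theorem \ref{thm:mf}. Apart from a term $C/n$, it charges a policy only for the times at which it departs from a fixed open-loop control.

\begin{theorem}\label{thm:mfgeneral}
Let $\eps\in(0,1]$, $n\ge1$ and $z\in\cB$, and let $\pi$ be admissible with control process $v$. There is a nonnegative process $R$ with $\sup_t\E R(t)^4\le C/n^2$ such that, for every $u\in\cU$,
\[
\big|V^{(\eps,n)}(z,\pi)+\E J(v;z)\big|\le\frac Cn+\E\int_0^T|v-u|\,R\,dt .
\]
\end{theorem}
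\begin{IEEEproof}
Let $z^v$ be the fluid path from $z$ driven by the random control $v$. It is adapted. Put $e=Z-z^v$. Then $|e(0)|\le C/n$ and $V^{(\eps,n)}(z,\pi)+\E J(v;z)=-\E e_0(T)$.

The drifts of $X$ and $\eps Y_k$ are $f(Z,v)+O(1/n)$ and $g_k(Z,v)+O(1/n)$, where the errors come from rounding $nm_k$. The jumps of $X$ and $Y_k$ have size $1/n$ and total rates at most $Cn$ and $Cn/\eps$. Dynkin's formula, \eqref{eq:contract} and Young's inequality give, for $k\ge1$ and almost every $t$,
\begin{align*}
\eps\frac d{dt}\E e_k^4&\le\E\Big[-4be_k^4+C|e_k|^3\Big(|e_0|+\frac1n\Big)+C\Big(\frac{e_k^2}n+\frac1{n^3}\Big)\Big]\\
&\le-b\,\E e_k^4+C\big(\E e_0^4+n^{-2}\big).
\end{align*}
In the same way, $\frac d{dt}\E e_0^4\le C(\E e_0^4+\sum_k\E e_k^4+n^{-2})$. Lemma \ref{lem:gronwall} with $a_1=\E e_0^4$, $a_2=\sum_k\E e_k^4$ and $\omega=n^{-2}$ yields
\begin{equation}\label{eq:moment}
\sup_{t\le T}\E|e(t)|^4\le C/n^2 .
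\end{equation}

Let $z^u$ be the fluid path of $u$, and form $\cH$ with its co-state $(p,q)$. The co-state is deterministic, so the martingale terms vanish when we take expectations in the product rule \eqref{eq:dual}. Thus
\[
\E e_0(T)=O(1/n)+\E\int_0^T\big[\cH(Z,v)-\cH(z^v,v)-\nabla\cH(z^u,u)\cdot e\big]dt .
\]
By \eqref{eq:pq}, the integrand is at most $C|e|^2+C|e|(|v-u|+|z^v-z^u|)$ in absolute value. The first term contributes $O(1/n)$ by \eqref{eq:moment}. By Lemma \ref{lem:stab}(a), $|z^v-z^u|\le C(\|v-u\|_1+\psi_\eps*|v-u|)$. Exchanging the order of integration, we obtain the stated bound with
\[
R(t)=C\Big(|e(t)|+\int_0^T|e(s)|\,ds+\int_t^T\psi_\eps(s-t)|e(s)|\,ds\Big).
\]
The moment bound on $R$ follows from \eqref{eq:moment} and Minkowski's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:mf}]
For a general policy, use $|v-u|\le1$ and $\E R(t)\le C/\sqrt n$. For an open-loop policy, take $u=v$.
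\end{IEEEproof}

\end{document}
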